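\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\LARGE\bf Equal and graded sub-predictors: the cost of delay compensation\\
in observer-based control of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost when the classical predictor is replaced by a chain of sub-predictors. The plant is the 1D heat equation with reaction coefficient $q>0$, Neumann actuation, nonlocal measurement and input delay $r$. The predictors act on the non-decaying modes, which are assumed observable and whose eigenvalues sum to $\sigma\ge q$. We prove that every stable chain with equal delays and a common output-injection gain amplifies the measurement error by more than $e^{2\sigma r}$, and that this bound is sharp. Suppose that, for $N$ above a fixed threshold, the modes beyond $N$ contribute a zero-free term of order $N^{-p}$ to the transfer function in the right half-plane. Then the least such $N$ that gives closed-loop stability with nominally stabilizing gains is $e^{(2\sigma/p+o(1))r}$ for these chains and $e^{(q/p+o(1))r}$ for the classical predictor. We remove this loss by state-injection chains with graded delays and gains, which stabilize the PDE with every $N$ that suffices for the classical predictor. The shortest graded chain whose amplification is within a fixed factor of the optimum $e^{qr}$ has $r^{\nu+o(1)}$ stages, where $\nu\approx4.36$ is given by a transcendental equation. For globally Lipschitz ODEs, graded chains attain the Gr\"onwall bound on the $L^2$ gain from measurement error to prediction error, up to any factor greater than one.
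\end{abstract}

\section{Introduction}
A long input delay can be compensated by the classical predictor \cite{MO,Art}, which contains an integral of past inputs. Safe approximations of this integral were developed in \cite{MM,Mir,TZ}. Alternatively, the delay can be split among a chain of sub-predictors, each containing only point delays \cite{GMP,Naj}. Chains are widely used because they extend directly to nonlinear systems (see \cite{MaMa,YL} and the references therein). Usually the delay is split equally and all stages have the same gain. Non-uniform splittings were considered in \cite{CGM}. These works give sufficient conditions under which a long enough chain is stable.

For parabolic PDEs, finite-dimensional observer-based controllers \cite{KF20} were combined with the classical predictor in \cite{KBF,LP} and with sub-predictors in \cite{KF,KFs}. Here stability of the chain is not enough. The modes that the observer neglects act as a measurement error, and the predictor amplifies this error and feeds it back to them.

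Katz and Fridman \cite{KF} proved for the heat equation that both methods compensate any delay if the number $N$ of observer modes and the length $M$ of the chain are large. In their example, the LMIs required a much larger $N$ for sub-predictors. Since the LMIs are only sufficient, the gap could come from the Lyapunov analysis, from the choice of gains or from the chain itself. To the best of our knowledge, it has not been determined whether the gap is real, how large it is, or whether some other chain avoids it.

This paper answers the three questions. Let $q$ be the largest eigenvalue of the plant and $\sigma$ the sum of its nonnegative eigenvalues. For the chains of \cite{KF} acting on the corresponding modes, the infimum of the error amplification over all $M$ and all stabilizing gains equals $e^{2\sigma r}$ (Theorem~\ref{th1}). The classical predictor has amplification $e^{qr}$. Under the two-sided bound \eqref{H} on the neglected modes, which holds in the example of \cite{KF}, we find the exact exponential growth of the least stabilizing $N$ for both methods, over all nominally stabilizing gains (Theorem~\ref{th2}). To leading exponential order, equal sub-predictors raise $N$ to the power $2\sigma/q\ge2$. We then construct graded chains, with state injection and with stages on many time scales, that converge to the classical predictor and need no additional modes (Theorem~\ref{th3} and Corollary~\ref{cor}). Their length has the optimal exponent within this class (Theorem~\ref{th4}). The construction also applies to globally Lipschitz ODEs (Theorem~\ref{th5}).

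Several ideas below have precursors. The lower bound $e^{qr}$ is a standard interpolation constraint \cite{SP}. The factor $2$ is related to the string-stability condition ``gain times delay is at most $1/2$'' for identical vehicles \cite{CHM} (see also \cite{WHL}). That heterogeneous controllers can remove amplification along a platoon was shown in \cite{Pat} for delay-free integrator dynamics. Repeated differentiation of a quasi-polynomial was used to obtain necessary conditions for stabilizability in \cite{Kha,Bal}. We apply it to a quasi-polynomial that encodes the amplification.

\vspace{0.1cm}
\emph{Notations and preliminaries:}
$\Cp$ is the open right half-plane, $\|f\|_\infty=\sup_{\Cp}|f|$, $\|\cdot\|$ is the $L^2$ norm and $\partial=d/ds$. A signal and its Laplace transform are denoted by the same letter. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$. On $\Cp$ we use the weight
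\[
w(s)=(1+|s|)^2/\Re s .
\]
We recall three classical facts.
\begin{enumerate}
\item[(F1)] For $\ell>0$, the function $e^{-s}+s/\ell$ has no zeros in $\Cb$ iff $\ell<\pi/2$ (see e.g.\ \cite{Fri}).
\item[(F2)] (Laguerre, see \cite{PS}.) If a real polynomial $\sum\xi_ky^k$ has only real zeros, then so does $\sum\xi_ky^k/k!$.
\item[(F3)] (Schottky, see \cite{Ahl}.) If $\varphi$ is analytic in the unit disc and omits $0$ and $1$, then
$\log|\varphi(y)|\le\frac{1+|y|}{1-|y|}\,(7+\log^+|\varphi(0)|)$.
\end{enumerate}

\section{Equal vs graded sub-predictors}
Let $q>0$ and $c\in L^2(0,1)$. As in \cite{KF}, the plant is
\begin{equation}\label{pde}
z_t=z_{xx}+qz,\quad z_x(0,t)=0,\quad z_x(1,t)=v(t):=u(t-r),\quad y(t)=\langle c,z(\cdot,t)\rangle .
\end{equation}
In the basis $\phi_0=1$, $\phi_n=\sqrt2\cos n\pi x$ it reads
\[
\dot z_n=a_nz_n+b_nv,\qquad y=\sum_{n\ge0}c_nz_n,\qquad
a_n=q-n^2\pi^2,\quad b_n=\phi_n(1),\quad c_n=\langle c,\phi_n\rangle .
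\]
Let $N_0$ be the largest $n$ with $a_n\ge0$, and assume throughout that $c_n\ne0$ for $n\le N_0$. With $n$ running over $0,\dots,N_0$, put
\[
z^{N_0}=\operatorname{col}\{z_n\},\quad A_0=\operatorname{diag}\{a_n\},\quad
B_0=\operatorname{col}\{b_n\},\quad C_0=\operatorname{col}\{c_n\}^T,
\]
\[
d=N_0+1,\qquad \sigma=\operatorname{tr}A_0,\qquad P(s)=\det(sI-A_0).
\]
Given $N\ge N_0$, each controller below simulates $\dot{\hat z}_n=a_n\hat z_n+b_nv$ for $N_0<n\le N$ and forms
\[
y_0=y-\sum_{n=N_0+1}^Nc_n\hat z_n=C_0z^{N_0}+\zeta .
\]
The controller states and $u$ vanish for $t\le0$. Hence
\begin{equation}\label{zeta}
\zeta(s)=\sum_{n>N_0}\frac{c_nz_n(0)}{s-a_n}+\Delta_N(s)v(s),\qquad
\Delta_N(s)=\sum_{n>N}\frac{c_nb_n}{s-a_n}.
\end{equation}
The closed loop is called \emph{stable} if $\|z(\cdot,t)\|$, $u$ and the controller states are $O(e^{-\eta t}\|z(\cdot,0)\|)$ for some $\eta>0$. Decay faster than a prescribed rate $\delta$ is covered by weighting all signals exponentially, which replaces $q$ by $q+\delta$.

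Each controller will give $v=-K_0(z^{N_0}+e)$, where the prediction error $e$ is the output of a retarded system driven by $\zeta$ alone. We call the gains \emph{admissible} (nominally stabilizing) if this error system is exponentially stable and $P_K(s)=\det(sI-A_0+B_0K_0)$ is Hurwitz. For $z^{N_0}(0)=0$ we then have
\begin{equation}\label{G}
v=-\frac{P}{P_K}K_0e=:-G\zeta .
\end{equation}

\begin{lemma}\label{l1}
For admissible gains, the closed loop is stable iff $1+\Delta_NG$ has no zeros in $\Cb$.
\end{lemma}
\begin{proof}
For necessity we may assume that $c_n\neq0$ for some $n>N$. If $z(\cdot,0)=\phi_n$, then $(1+\Delta_NG)\zeta=c_n/(s-a_n)$. Stability makes $\zeta(s)$ analytic on $\Cb$, so the first factor cannot vanish there.

Conversely, for any initial state, $\zeta=\zeta_0-k*\zeta$. Here $\zeta_0=O(e^{-\eta t}\|z(\cdot,0)\|)$ and $ke^{\eta t}\in L^1$ for some $\eta>0$, and $k$ has transform $\Delta_NG$. This transform vanishes at infinity, so after decreasing $\eta$ the function $1+\Delta_NG$ has no zeros in $\Re s\ge-\eta$. By the Paley--Wiener theorem for Volterra equations \cite{GLS}, $\zeta$ decays exponentially. Then so do $e$, $z^{N_0}$, $u$ and the controller states. The tail of $z$ decays as well, since $\sum_{n>N_0}b_n^2/a_n^2<\infty$.
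\end{proof}

\subsection{Equal sub-predictors}
Let $h=r/M$. Numbered from the sensor, the chain of \cite{KF} is
\begin{equation}\label{eqchain}
\begin{aligned}
&\dot x_j(t)=A_0x_j(t)+B_0u(t-r+jh)+L_0\,[\,y_{j-1}(t)-C_0x_j(t-h)\,],\\
&y_j=C_0x_j,\quad 1\le j\le M,\qquad u=-K_0x_M .
\end{aligned}
\end{equation}
The errors $e_j(t)=x_j(t-jh)-z^{N_0}(t)$ satisfy
\[
\dot e_j(t)=A_0e_j(t)+L_0[\,C_0e_{j-1}(t-h)-C_0e_j(t-h)\,],
\]
where $C_0e_0$ stands for $\zeta$, and $e=e_M$. Define
\[
Q=P\,C_0(sI-A_0)^{-1}L_0,\qquad F=P+Qe^{-hs},\qquad T=Qe^{-hs}/F .
\]
As $L_0$ varies, $Q$ runs over all real polynomials of degree less than $d$. The pair $(h,Q)$ is admissible iff $F$ has no zeros in $\Cb$. We have $C_0e_M=T^M\zeta$, so the chain amplifies the measurement error by $\|T\|_\infty^M$. Since $e_M=(sI-A_0)^{-1}L_0e^{-hs}(1-T)T^{M-1}\zeta$, we also get
\begin{equation}\label{Geq}
G=\frac{PR}{P_KQ}\,T^M,\qquad R=P\,K_0(sI-A_0)^{-1}L_0 .
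\end{equation}
We need the following form of the Gauss--Lucas theorem.

\begin{lemma}\label{l2}
Let $H=Ue^{hs}+V$, where $h>0$ and $U,V$ are polynomials with $\deg V<\deg U$. If $H$ has no zeros in $\Cp$, then $\Re(H'/H)\ge h/2$ there. Consequently, no derivative of $H$ vanishes in $\Cp$.
\end{lemma}
\begin{proof}
Fix $x>0$. The function $e^{h(s-x)}\overline{H(2x-\bar s)}/H(s)$ is analytic and bounded in $\Re s\ge x$ and has modulus one on the boundary. Therefore $|H(x+t+i\omega)|\ge e^{ht}|H(x-t+i\omega)|$ for $t\ge0$. Differentiating at $t=0$ gives the first claim. The second follows by induction, because $H'$ has the same form as $H$.
\end{proof}

Suppose that $F$ has no zeros in $\Cp$ and $\|T\|_\infty=1/\rho<\infty$. Since $T(q)=1$ and $T(+\infty)=0$, we have $\rho<1$. The function
\[
F_\rho=P+(1-\rho^2)Qe^{-hs}=F\,(1-\rho^2T)
\]
has no zeros in $\Cp$. On the imaginary axis,
\[
|F_\rho|^2-\rho^2|P|^2=(1-\rho^2)\left(|F|^2-\rho^2|Q|^2\right)\ge0 .
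\]
Let $P^*(s)=\prod_{n\le N_0}(s+a_n)$. Then $|P^*|=|P|$ on the axis, and $P^*/F_\rho\to1$ at infinity in $\Cb$. The maximum principle gives $\rho|P^*|\le|F_\rho|$ in $\Cp$. Thus, for $0<t<\rho$,
\[
e^{hs}(F_\rho-tP^*)=(P-tP^*)e^{hs}+(1-\rho^2)Q
\]
has no zeros in $\Cp$. Differentiating $d$ times eliminates the gain. By Lemma~\ref{l2}, the real polynomial $(h+\partial)^d(P-tP^*)$ has no positive zeros. Its leading coefficient is positive, so its value at $0$ is nonnegative.

To evaluate it, write $\prod_{n\le N_0}(1+(a_n-x)y)=\sum_k\xi_k(x)y^k$ and set
\[
E_x(y)=\sum_{k=0}^d\xi_k(x)\frac{y^k}{k!},\qquad E=E_0 .
\]
The binomial formula gives $[(h+\partial)^dP](x)=d!\,E_x(-h)$ and $[(h+\partial)^dP^*](0)=d!\,E(h)$. Letting $t\to\rho$, we find
\begin{equation}\label{key}
E(-h)\ge\rho E(h)>0 .
\end{equation}
By (F2), $E_x(y)=\prod_{k=1}^d(1+\beta_k(x)y)$ with real continuous functions $\beta_k$. For $x>q$ none of them is positive, since $E_x(-y)$ has positive coefficients. Moreover $E_x(-h)\ne0$ for all $x\ge0$, by \eqref{key} and by Lemma~\ref{l2} applied to $Fe^{hs}$. Continuity gives $h\beta_k(0)<1$. Finally, $\beta_k(0)\ge0$ and $\sum_k\beta_k(0)=\sigma$. Hence $h<d/\sigma$ and
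\[
\frac1\rho\ge\frac{E(h)}{E(-h)}=\prod_k\frac{1+h\beta_k(0)}{1-h\beta_k(0)}>e^{2\sigma h}.
\]

To see that the exponent is sharp, take $\eta>0$ and $0<\ell<1/2$, and put
\[
\sigma_\eta=\sigma+d\eta,\qquad \hat Q(s)=\frac{P^*(s+2\eta)-P(s)}{2\sigma_\eta},\qquad Q=\frac\ell h\hat Q .
\]
On $\Cb$ we have $|P(s)|<|P^*(s+2\eta)|$. So $\hat Q$ is monic and Hurwitz, and $\Re(P/\hat Q)>-\sigma_\eta$ there. Write $P/\hat Q=s+\Lambda_0(s)$, with $\Lambda_0$ bounded on $\Cb$. Then
\[
F/Q=(e^{-hs}+hs/\ell)+h\Lambda_0/\ell .
\]
By (F1) the first term is bounded away from zero, so $(h,Q)$ is admissible for small $h$. At $s=ix/h$, $x\in\mathbb R$,
\[
|T|^{-2}\ge1+\frac{1-2\ell}{\ell^2}x^2-\frac{2h\sigma_\eta}{\ell}-O(h|x|)\ge1-\frac{2h\sigma_\eta}\ell-O(h^2).
\]
Thus $\log\|T\|_\infty\le h\sigma_\eta/\ell+O(h^2)$, and $\sigma_\eta/\ell$ can be made arbitrarily close to $2\sigma$. We have proved:

\begin{theorem}\label{th1}
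If $F$ has no zeros in $\Cp$ and $T$ is bounded there, then $h<d/\sigma$ and
\[
\|T\|_\infty\ge E(h)/E(-h)>e^{2\sigma h}.
\]
For every $\kappa>2\sigma$ there is a vector $\hat L$ such that, for all small $h$, the gain $L_0=\hat L/h$ is admissible, $Q$ is Hurwitz and $\|T\|_\infty\le e^{\kappa h}$. In particular, for every $r>0$, the infimum of $\|T^M\|_\infty$ over all $M$ and all admissible $L_0$ equals $e^{2\sigma r}$ and is not attained.
\end{theorem}

\subsection{Classical predictor and the number of modes}
The classical observer-based predictor is
\begin{gather}
\dot x_0=A_0x_0+B_0v+L_0(y_0-C_0x_0),\label{obs}\\
u(t)=-K_0\Big[e^{A_0r}x_0(t)+\int_{t-r}^te^{A_0(t-\tau)}B_0u(\tau)\,d\tau\Big].\label{cl}
\end{gather}
Here $e(t)=e^{A_0r}e_0(t-r)$, where $e_0=x_0-z^{N_0}$. The gain $L_0$ is admissible iff $P+Q$ is Hurwitz, and
\begin{equation}\label{Gcl}
G=\frac P{P_K}\,K_0\,e^{-r(sI-A_0)}\,(sI-A_0+L_0C_0)^{-1}L_0 .
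\end{equation}
In this subsection we assume that, for some $p>0$ and $N_1\ge N_0$,
\begin{equation}\label{H}
\frac{N^{-p}}{1+|s|}\lesssim|\Delta_N(s)|\lesssim N^{-p},\qquad s\in\Cb,\quad N\ge N_1 .
\end{equation}
Section~\ref{ex} verifies \eqref{H} for the example of \cite{KF} and for all $c\in C^2[0,1]$ with $c'(1)\ne0$. Implied constants here depend only on the plant.

\begin{theorem}\label{th2}
Assume \eqref{H}. Let $N_{\rm eq}(r)$ be the least $N\ge N_1$ for which \eqref{pde}, \eqref{eqchain} is stable for some $M$ and some admissible gains. Define $N_{\rm cl}(r)$ in the same way for \eqref{obs}, \eqref{cl}. Then
\[
\lim_{r\to\infty}\frac{\log N_{\rm eq}(r)}r=\frac{2\sigma}p,\qquad
\lim_{r\to\infty}\frac{\log N_{\rm cl}(r)}r=\frac qp .
\]
\end{theorem}

A large loop gain does not by itself imply instability, so the lower bounds need more than Theorem~\ref{th1}. We will show that stability bounds $M\log|T(s)|$ by $p\log N+O(w(s))$. The next two lemmas show that Theorem~\ref{th1} survives this additional term. Write $Q=\sum_{k=1}^d\alpha_ks^{d-k}$.

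\begin{lemma}\label{l3}
All admissible pairs $(h,Q)$ for \eqref{eqchain} satisfy $|\alpha_k|h^k\lesssim1$ and $|\alpha_k|\lesssim|Q(q)|$.
\end{lemma}
\begin{proof}
Recall that $h<d/\sigma$. By Lemma~\ref{l2}, the function
$H(s)=e^s\prod_{n\le N_0}(s-ha_n)+\sum_k\alpha_kh^ks^{d-k}$
satisfies $\Re(H'/H)\ge1/2$ in $\Cp$. If $\max_k|\alpha_k|h^k$ were unbounded, normalizing $H$ and passing to a limit would give a nonzero polynomial with the same property. This is impossible for large $s$.

If the second bound failed, a sequence of functions $F/(1+\max_k|\alpha_k|)$ would converge to a function $\beta P+Q_\infty e^{-h_\infty s}$ that vanishes at $q$, with $(\beta,Q_\infty)\neq(0,0)$. The limit is not identically zero, because $\deg Q_\infty<d$. This contradicts Hurwitz's theorem.
\end{proof}

\begin{lemma}\label{l4}
Let $\kappa>0$. Suppose that along a sequence of admissible pairs $(h,Q)$ and numbers $\epsilon\to0^+$,
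\begin{equation}\label{weak}
\log|T(s)|\le h\,(\kappa+\epsilon w(s)),\qquad s\in\Cp .
\end{equation}
Then $\kappa\ge2\sigma$.
\end{lemma}
\begin{proof}
We pass to subsequences freely. Let $\lambda=\max_k|\alpha_k|^{1/k}$. Suppose first that $\lambda$ is bounded. Then $(h,Q)$ converges. By Hurwitz's theorem the limit $F$ has no zeros in $\Cp$, and the limit $T$ satisfies $T(q)=1$, $T(+\infty)=0$ and $\|T\|_\infty\le e^{\kappa h}$. The maximum principle shows that the limit $h$ is positive, and Theorem~\ref{th1} gives $\kappa>2\sigma$.

Now let $\lambda\to\infty$. By Lemma~\ref{l3}, $h\lambda\to\ell\in[0,\infty)$. We use twice the following observation: if $\varphi\not\equiv0$ is analytic at $0$, $\varphi(0)=0$ and $\Re\varphi\ge0$ in $\Cp$ near $0$, then $\varphi'(0)>0$. Note also that $w(\beta s)\le\beta w(s)$ for $\beta\ge1$.

The polynomials $\lambda^{-d}Q(\lambda s)$ converge to some $\tilde Q$ whose largest coefficient has modulus one. Evaluating \eqref{weak} at $\lambda s$, we obtain
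\[
|1+s^de^{\ell s}/\tilde Q(s)|\ge1\quad\text{in }\Cp .
\]
The observation, applied to $\log(1+s^de^{\ell s}/\tilde Q)$, forces $\tilde Q=s^{d-1}$. Since $|1+i\omega e^{i\ell\omega}|^2=1+(1-2\ell)\omega^2+O(\omega^4)$, we get $\ell\le1/2$.

Thus $\alpha_1/\lambda\to1$, and the zeros of the monic polynomial $\hat Q=Q/\alpha_1$ are $o(\lambda)$. Let $\beta=1$ if these zeros stay bounded. Otherwise let $\beta\to\infty$ be their largest modulus. Off a finite set, $P(\beta s)/(\beta\hat Q(\beta s))$ tends to a rational function $\Lambda(s)$. As $\beta/\alpha_1\to0$ and $h\beta\to0$,
\[
-\frac{\alpha_1}\beta\log|T(\beta s)|\to\Re\Lambda(s).
\]
By \eqref{weak}, $\Re\Lambda\ge-\ell\kappa\lim\beta^{-1}$ in $\Cp$. If $\beta\to\infty$, then $\Lambda$ is $s^d$ divided by a polynomial of degree $d-1$ with a nonzero root. It has a multiple zero at the origin, contrary to the observation.

Hence $\beta=1$, $\hat Q\to\hat Q_\infty$ and $\Re(P/\hat Q_\infty)\ge-\ell\kappa$ in $\Cp$. Since $F/\alpha_1\to\hat Q_\infty$, this polynomial has no zeros in $\Cp$, and the sum $\Sigma$ of its zeros is nonpositive. Letting $s\to i\infty$ in $P/\hat Q_\infty=s-\sigma+\Sigma+O(1/s)$ gives $\sigma\le\ell\kappa\le\kappa/2$.
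\end{proof}

\noindent\emph{Proof of Theorem~\ref{th2}.}
By Lemma~\ref{l1}, the inequality $\|\Delta_NG\|_\infty<1$ implies stability. For fixed admissible gains, \eqref{Gcl} gives $\|G\|_\infty=O(e^{qr})$. For the chain, fix $\kappa>2\sigma$ and use the gains of Theorem~\ref{th1}. Then $PR/(P_KQ)$ is stable, proper and independent of $h$, so $\|G\|_\infty=O(e^{\kappa r})$. This proves both upper bounds.

For the lower bounds, consider any stable loop with admissible gains and $N\ge N_1$. In both cases
\[
f:=\Delta_NG=\Delta_N\frac{PR}{P_KD}\,g .
\]
For the chain, $D=Q$ and $g=T^M$. For the classical predictor, $D=P+Q$, $g=e^{r(q-s)}$ and $R=P\,K_0e^{(A_0-qI)r}(sI-A_0)^{-1}L_0$.

The function $f$ is analytic in $\Cp$, omits $-1$ and vanishes at $q$. By \eqref{H} it has fewer than $3d$ distinct zeros there. Therefore the branch of $(1+f)^{1/(3d)}$ that equals $1$ at $q$ omits $0$ and at least one $3d$-th root of unity. Divide by this root and apply (F3) with $y=(s-q)/(s+q)$. Since $\frac{1+|y|}{1-|y|}\le\frac{|s+q|^2}{q\Re s}$, we obtain
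\begin{equation}\label{sch}
\log|f(s)|\lesssim w(s),
\end{equation}
uniformly in $r$, $N$, $M$ and the gains.

Next we remove the rational factor. Both $|P_K(s)/P_K(q)|$ and $|D(s)/D(q)|$ are $O((1+|s|)^d)$, uniformly. For a Hurwitz polynomial this follows by factorization, and for $D=Q$ it follows from Lemma~\ref{l3}. Set $\Pi=PR/(P_K(q)D(q))$. By \eqref{H} and \eqref{sch},
\begin{equation}\label{Pig}
\log|\Pi(s)g(s)|\le p\log N+O(w(s)).
\end{equation}
If $k_0$ and $l_0$ are the first entries of $K_0$ and $L_0$, then $R(q)=k_0l_0P'(q)$, $P_K(q)=k_0P'(q)$ and $D(q)=c_0l_0P'(q)$. Hence $\Pi'(q)=1/c_0$ for all gains.

Fix $s\in\Cp$ and let $\varrho=\frac12\Re s$. Both $1/\varrho$ and $|q-s|/\varrho$ are $O(w(s))$. So the identity $\Pi'(q)=1/c_0$ shows that the polynomial $y\mapsto\Pi(s+\varrho y)$, of degree less than $2d$, has a coefficient of modulus $\gtrsim w(s)^{-2d}$. By Jensen's formula, the geometric mean of its modulus on $|y|=1$ is at least $2^{-2d}$ times the modulus of any coefficient. Average \eqref{Pig} over the circle of radius $\varrho$ about $s$, on which $w\lesssim w(s)$. Since $\log|g|$ is subharmonic, we get
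\[
\log|g(s)|\le p\log N+O(w(s)).
\]
For the classical predictor, the choice $s=r^{-1/2}$ gives $p\log N\ge qr-O(\sqrt r)$. For the chain, divide by $M=r/h$. If $p\log N\le\kappa r$ along a sequence $r\to\infty$, then \eqref{weak} holds with $\epsilon=O(1/r)$, and Lemma~\ref{l4} gives $\kappa\ge2\sigma$. \hfill$\blacksquare$

\subsection{Graded sub-predictors}
A \emph{graded chain} with total delay $r$ is a list of stages $(h_j,\theta_j)$, $1\le j\le M$, with $h_j\ge0$, $\theta_j>0$ and $\sum_jh_j=r$. Let $\tau_j=h_1+\dots+h_j$. We keep the observer \eqref{obs} and replace \eqref{cl} by
\begin{equation}\label{gr}
\dot x_j(t)=A_0x_j(t)+B_0u(t-r+\tau_j)+\theta_j^{-1}e^{A_0h_j}[\,x_{j-1}(t)-x_j(t-h_j)\,],\qquad u=-K_0x_M .
\end{equation}
For $d=1$, this is the general chain of sub-predictors with arbitrary delays and positive gains. The errors $e_j(t)=x_j(t-\tau_j)-z^{N_0}(t)$ satisfy
$\theta_j(sI-A_0)e_j=e^{-h_j(sI-A_0)}(e_{j-1}-e_j)$. Therefore $e_M=\Theta(sI-A_0)e_0$, where
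\begin{equation}\label{Theta}
\Theta(s)=\prod_{j=1}^M\frac1{1+\theta_jse^{h_js}}=e^{-rs-\Psi(s)},\qquad
\Psi(s)=\sum_{j=1}^M\log(e^{-h_js}+\theta_js),\quad\Psi(0)=0 .
\end{equation}
The stages are stable iff $\Theta$ has no poles in $\Re s\ge-q$. The function $G$ is given by \eqref{Gcl} with $\Theta(sI-A_0)$ in place of $e^{-r(sI-A_0)}$. Our aim is thus to make the terms of $\Psi$ cancel, while keeping $\Re\Psi\ge0$ in $\Cp$.

For $0<\ell\le\pi/2$ let
\[
\psi_\ell(s)=\log(e^{-s}+s/\ell),\qquad\text{and let}\qquad\psi_0(s)=\log(1+s).
\]
A stage of \emph{type} $\ell$ and \emph{scale} $t$ is $(t,t/\ell)$ if $\ell>0$, and $(0,t)$ if $\ell=0$. It contributes $\psi_\ell(ts)$ to $\Psi$. Introduce the Mellin transforms
\[
J_\ell(\gamma)=\int_0^\infty\psi_\ell(x)x^{-\gamma-1}dx,\qquad0<\Re\gamma<1 .
\]
On $(0,\infty)$ the function $\psi_{\pi/2}$ changes sign once, from negative to positive, at some $\bar x$. So $\bar x^{\gamma}J_{\pi/2}(\gamma)$ decreases strictly on $(0,1)$, from $+\infty$ to $-\infty$. Define $\gamma_*\in(0,1)$ and $\nu$ by
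\begin{equation}\label{nu}
\int_0^\infty\log\Big(e^{-x}+\frac{2x}\pi\Big)\frac{dx}{x^{1+\gamma_*}}=0,\qquad\nu=\frac1{1-\gamma_*}.
\end{equation}
Quadrature gives $\gamma_*\approx0.771$ and $\nu\approx4.36$. These values are not used in the proofs. We first show that a continuum of stages can cancel exactly.

\begin{lemma}\label{l5}
Let $\gamma_*<\gamma_1<1$ and $\gamma_2>2$. There exist a finite set $\mathcal L\subset(0,\pi/2)$ and continuous functions $0\le\rho_\ell(t)\lesssim\min(t^{-\gamma_1},t^{-\gamma_2})$, $\ell\in\mathcal L\cup\{0\}$, such that $\rho_\ell\not\equiv0$ for some $\ell\in\mathcal L$ and
\begin{equation}\label{null}
\sum_{\ell\in\mathcal L\cup\{0\}}\int_0^\infty\psi_\ell(ts)\rho_\ell(t)\frac{dt}t=0,\qquad s\in\Cb .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to stages of type $0$.}
Expanding $\psi_\ell$ at the origin continues $J_\ell$ to $\Re\gamma>0$. The only possible poles are simple ones at the integers $k\ge1$, with residues $-\psi_\ell^{(k)}(0)/k!$, and $J_\ell$ is bounded on closed vertical strips away from them. Since $J_0(\gamma)=\pi/(\gamma\sin\pi\gamma)$, the ratio $Z_\ell=J_\ell/J_0$ is analytic in $\Re\gamma>0$ and grows at most exponentially on such strips. Put
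\[
\Phi_\ell(t)=\frac1{2\pi i}\int_{\Re\gamma=b}e^{\gamma^2}Z_\ell(\gamma)t^{-\gamma}d\gamma,\qquad b>0 .
\]
This real function does not depend on $b$, so it is $O(t^{-b})$ for every $b>0$. It satisfies $\int_0^\infty\Phi_\ell(t)t^{\gamma-1}dt=e^{\gamma^2}Z_\ell(\gamma)$. In particular, $\Phi_0(t)=(4\pi)^{-1/2}e^{-(\log t)^2/4}>0$. For $x>0$,
\begin{equation}\label{swap}
\int_0^\infty\psi_\ell(tx)\Phi_0(t)\frac{dt}t=\int_0^\infty\psi_0(tx)\Phi_\ell(t)\frac{dt}t,
\end{equation}
because both sides have the Mellin transform $e^{\gamma^2}J_\ell(\gamma)$ in $0<\Re\gamma<1$.

\emph{Step 2: for each real $\gamma>\gamma_*$ there is $\ell\in(0,\pi/2)$ with $Z_\ell(\gamma)<0$.}
For $\gamma<1$ take $\ell$ close to $\pi/2$. For $\gamma=1$ take $\ell>1$, since $Z_\ell(1)=1/\ell-1$. For $1<\gamma\le2$ take $\ell=1$. Indeed, $\psi_1(x)=x^2/2+O(x^3)$ and $\psi_1>0$ on $(0,\infty)$, so $J_1>0>J_0$ on $(1,2)$ and $Z_1(2)=-1$.

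Let $\gamma>2$, and let $s_k$ be the zeros of $e^{-s}+s/\ell$. Hadamard's factorization gives
\[
\psi_\ell(x)-\psi_\ell'(0)x=\sum_k\,[\log(1-x/s_k)+x/s_k].
\]
Integrating termwise in the strip $1<\Re\gamma<2$ and continuing analytically, we find $Z_\ell(\gamma)=\sum_k(-s_k)^{-\gamma}$ for $\Re\gamma>1$. The zeros in the upper half-plane are $-y\cot y+iy$, where $\frac y{\sin y}e^{-y\cot y}=\ell$. Choose $\ell\in(1/e,\pi/2)$ so that $y=\pi/\gamma$ is a solution. Then all zeros are simple and nonreal, and the other positive solutions lie one in each interval $(2\pi k,2\pi k+\pi)$, $k\ge1$ (see \cite{Cor}). The first pair is $-s=\frac y{\sin y}e^{\pm i\pi/\gamma}$, of modulus less than $\pi/2$. Hence
\[
Z_\ell(\gamma)\le-2(\pi/2)^{-\gamma}+2\sum_{k\ge1}(2\pi k)^{-\gamma}<0 .
\]

\emph{Step 3: a slowly varying exponent.}
By Step 2 and a partition of unity, there are a finite set $\mathcal L$ and continuous $\chi_\ell\ge0$ with $\sum_{\mathcal L}\chi_\ell Z_\ell<0$ on $[\gamma_1,\gamma_2]$. For $\eta>0$ let
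\[
\gamma(t)=\min(\gamma_2,\gamma_1+\eta\log^+t),\qquad
W(t)=\exp\Big(-\int_1^t\gamma(\tau)\frac{d\tau}\tau\Big),\qquad W_\ell(t)=\chi_\ell(\gamma(t))W(t).
\]
We have $W(t/\tau)/W(t)\le\max(\tau^{\gamma_1},\tau^{\gamma_2})$. For fixed $\tau$, as $\eta\to0$,
\[
W_\ell(t/\tau)/W(t)-\chi_\ell(\gamma(t))\tau^{\gamma(t)}\to0\quad\text{uniformly in }t .
\]
Write $(\Phi\star W)(t)=\int_0^\infty\Phi(\tau)W(t/\tau)\,d\tau/\tau$. By dominated convergence,
\[
\frac1{W(t)}\sum_{\mathcal L}(\Phi_\ell\star W_\ell)(t)-e^{\gamma(t)^2}\sum_{\mathcal L}(\chi_\ell Z_\ell)(\gamma(t))\to0\quad\text{uniformly in }t .
\]
Fix $\eta$ so small that the first sum is negative for all $t$. Define $\rho_\ell=\Phi_0\star W_\ell$ for $\ell\in\mathcal L$, and $\rho_0=-\sum_{\mathcal L}\Phi_\ell\star W_\ell$. These functions are nonnegative and $O(W)$, and $W\lesssim\min(t^{-\gamma_1},t^{-\gamma_2})$. Since $|\psi_\ell(s)|\lesssim|s|$ on $\Cb$, Fubini's theorem and \eqref{swap} give \eqref{null} for $s>0$. Analytic continuation and continuity extend it to $\Cb$.
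\end{proof}

We now round the densities $\rho_\ell$ to a finite chain. Implied constants in this construction depend only on $\gamma_1$ and $\gamma_2$. By (F1), there is $b>0$ such that all $\psi_\ell$, $\ell\in\mathcal L\cup\{0\}$, are analytic in $\Re s\ge-b$. Direct differentiation shows that, for such $s$ and for real $x$,
\begin{equation}\label{psib}
|\psi_\ell'(s)|\lesssim\frac1{1+|s|},\quad|(s\psi_\ell'(s))'|\lesssim1,\quad
-\Re\psi_\ell(s)\lesssim1,\quad|\Re(ix\psi_\ell'(ix))|\lesssim\frac{x^2}{1+x^2}.
\end{equation}
The last bound holds because $\Re(ix\psi_\ell'(ix))$ is smooth, bounded, even and zero at $x=0$.

Let $n_\ell(t)=\int_t^\infty\rho_\ell(\tau)\,d\tau/\tau$. After multiplying all densities by a constant, we have $n_\ell(t)\le\min(t^{-\gamma_1},t^{-\gamma_2})$. For a large integer $m$ put
\[
t_*=m^{(1-\gamma_1)/\gamma_2},\qquad M_\ell(t)=\min\big(m,\lfloor m^{1-\gamma_1}n_\ell(t)\rfloor\big),\qquad
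D_\ell=m^{1-\gamma_1}n_\ell-M_\ell .
\]
Take a stage of type $\ell$ and scale $t$ for each unit jump of $M_\ell$ at a point $t>0$. This gives $O(m)$ stages, all of scale at most $t_*$. The rounding errors satisfy
\begin{equation}\label{D}
0\le D_\ell(t)\le\begin{cases}m^{1-\gamma_1}t^{-\gamma_1},&t<1/m,\\ \min(1,(t_*/t)^{\gamma_2}),&t\ge1/m,\end{cases}
\qquad\text{so}\quad\int_0^\infty D_\ell\,dt\lesssim t_* .
\end{equation}
The total delay is $r_m=\sum_{\mathcal L}\int M_\ell\,dt\gtrsim m^{1-\gamma_1}$. Let $\Psi_1$ be the function $\Psi$ of this chain. Integrating \eqref{null} by parts, we obtain on $\Cb$
\[
\Psi_1(s)=\sum_\ell\int_0^\infty M_\ell(t)\,s\psi_\ell'(ts)\,dt=-\sum_\ell\int_0^\infty D_\ell(t)\,s\psi_\ell'(ts)\,dt .
\]
By \eqref{psib} and \eqref{D}, $|\Psi_1'|\lesssim t_*$ on $\Cb$. Splitting the integral at $1/m$ and $t_*$, and using $\gamma_2>2$, we also get
\[
|\Re\Psi_1(i\omega)|\lesssim\sum_\ell\int_0^\infty D_\ell(t)\frac{t\omega^2\,dt}{1+t^2\omega^2}
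\lesssim\frac{\omega^2}m+\log(1+t_*^2\omega^2).
\]
Use this bound for $|\omega|\le m$. For $|\omega|>m$ use $-\Re\Psi_1\lesssim m$, which follows from \eqref{psib}. Together they give
\[
-\Re\Psi_1(i\omega)\lesssim m\log|1+i\omega/m|+\log|1+it_*\omega|,\qquad\omega\in\mathbb R .
\]
Thus, after adding $O(m)$ stages $(0,1/m)$ and $O(1)$ stages $(0,t_*)$, we have $\Re\Psi\ge0$ on the imaginary axis. The same holds in $\Cp$, because $e^{-\Psi}$ is bounded there. The added stages preserve $r_m$ and the bound $|\Psi'|\lesssim t_*$ on $\Cb$.

In the larger half-plane $\Re s\ge-b/t_*$, the function $\Psi$ is analytic and $|\Psi'|\lesssim mt_*$. The three-lines theorem therefore gives
\[
|\Psi'(s)|\lesssim t_*,\qquad\Re s\ge-b/(t_*\log m).
\]
Multiply all $h_j$ and $\theta_j$ by $r/r_m$. The new chain has total delay $r$. It satisfies $|\Psi'|\le\epsilon$ in $\Re s\ge-1/\epsilon$ as soon as $m^{(1-\gamma_1)(1-1/\gamma_2)}/\log m$ exceeds a constant times $r/\epsilon$. For $0\le a\le1/\epsilon$ and $\Re s\ge-a$, we then have $\Re\Psi\ge-a\epsilon$ and $|e^{-\Psi}-1|\le\epsilon|s|e^{a\epsilon}$. Since $(1-\gamma_1)(1-1/\gamma_2)$ can be made arbitrarily close to $1/\nu$, this proves:

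\begin{theorem}\label{th3}
For every $\nu'>\nu$ there is a constant $C_{\nu'}$ with the following property. For all $0<\epsilon\le r$ there is a graded chain with total delay $r$ and $M\le C_{\nu'}(r/\epsilon)^{\nu'}$ stages such that $\Theta$ has no poles in $\Re s\ge-1/\epsilon$ and, for every $a\in[0,1/\epsilon]$,
\begin{equation}\label{appr}
|\Theta(s)|\le e^{a(r+\epsilon)},\qquad|\Theta(s)-e^{-rs}|\le\epsilon|s|\,e^{a(r+\epsilon)},\qquad\Re s\ge-a .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $K_0$ and $L_0$ be admissible for the classical predictor.
\begin{enumerate}
\item[(i)] If \eqref{obs}, \eqref{cl} stabilizes \eqref{pde} for given $r$ and $N$, then so does \eqref{obs}, \eqref{gr} for some graded chain, with the same $N$, $K_0$ and $L_0$.
\item[(ii)] Assume \eqref{H}, and let $\nu'>\nu$ and $\kappa>q$. As $r\to\infty$, graded chains stabilize \eqref{pde} with $N=O(e^{qr/p})$ and $M=O(r^{\nu'})$, and also with $N=O(e^{\kappa r/p})$ and $M=O(r)$.
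\end{enumerate}
\end{corollary}
\begin{proof}
Apply \eqref{appr} with $a=q$ to the diagonal entries of $\Theta(sI-A_0)$. The resolvent in \eqref{Gcl} is $O(1/(1+|s|))$ on $\Cb$, so the two functions $G$ differ by $O(\epsilon)$, uniformly on $\Cb$. For a stable classical loop, $1+\Delta_NG$ is bounded away from zero there. Lemma~\ref{l1} now gives (i) for small $\epsilon$.

For (ii), the choice $\epsilon=1/q$ gives $\|G\|_\infty=O(e^{qr})$. Alternatively, concatenate $\lceil r\rceil$ chains with total delay $r/\lceil r\rceil$ each and a fixed small $\epsilon$. Then $M=O(r)$ and $\|G\|_\infty=O(e^{\kappa r})$. In both cases choose $N$ so that $\|\Delta_NG\|_\infty<1$.
\end{proof}

The amplification of a stable graded chain is $\|\Theta(\cdot\,I-A_0)\|_\infty=\sup_{\Re s\ge-q}|\Theta(s)|$. It is at least $e^{qr}$, because $e^{rs}\Theta(s)$ is bounded in this half-plane and equals $1$ at the origin. The next result shows that the exponent $\nu$ cannot be lowered.

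\begin{theorem}\label{th4}
Fix $\Gamma>1$. Let $M_\Gamma(r)$ be the least length of a stable graded chain with total delay $r$ and amplification at most $\Gamma e^{qr}$. Then
\[
\lim_{r\to\infty}\frac{\log M_\Gamma(r)}{\log r}=\nu .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th3} with $q\epsilon=\min(1,\log\Gamma)$. For the lower bound take any such chain. By the maximum principle for $e^{-\Psi}$, the harmonic function $\Re\Psi+\log\Gamma$ is nonnegative in $\Re s\ge-q$. It equals $\log\Gamma$ at $0$. Harnack's inequality gives $\Psi(x)\le\epsilon_0x$ for $x\ge0$, where $\epsilon_0=(\log\Gamma)/q$. In particular, $\sum_j\theta_j=r+\Psi'(0)\le r+\epsilon_0$. By concavity,
\[
\Psi(x)\le\sum_j\log(1+\theta_jx)\le M\log\big(1+(r+\epsilon_0)x/M\big).
\]
Fix $0<\gamma<\gamma_*$. Using the first bound on $\Psi$ for $x\le M$ and the second for $x>M$, we obtain
\[
\int_0^\infty\Psi(x)x^{-\gamma-1}dx\lesssim M^{1-\gamma}\log r,\qquad r\ge2 .
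\]
On the other hand, stability of a stage implies $\theta_j>2h_j/\pi$ by (F1). It also implies $h_j<1/q$, by the argument for Theorem~\ref{th1} with $P(s)=s-q$. Therefore $\Psi(x)\ge\sum_j\psi_{\pi/2}(h_jx)$, and the same integral is at least
\[
J_{\pi/2}(\gamma)\sum_jh_j^\gamma\ge J_{\pi/2}(\gamma)\,q^{1-\gamma}r .
\]
As $J_{\pi/2}(\gamma)>0$, we get $M\gtrsim(r/\log r)^{1/(1-\gamma)}$. Let $r\to\infty$ and then $\gamma\to\gamma_*$.
\end{proof}

\begin{remark}
The amplification bounds concern errors that enter at the head of the chain, as the neglected modes and the sensor noise do. They do not cover errors injected between stages. Graded chains contain delay-free stages and stages with large gains, and the constant $C_{\nu'}$ has not been estimated.
\end{remark}

\subsection{Lipschitz nonlinear systems}
Consider the ODE $\dot x(t)=\mathcal F(t,x(t),u(t-r))$ with continuous $\mathcal F$. Assume that, for some $0\le\mu\le\bar\mu$ and all $t,x,x',v$, the difference $\delta\mathcal F=\mathcal F(t,x,v)-\mathcal F(t,x',v)$ satisfies
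\begin{equation}\label{lip}
|\delta\mathcal F|\le\bar\mu|x-x'|,\qquad(x-x')^T\delta\mathcal F\le\mu|x-x'|^2 .
\end{equation}
Let $x_0=x+e_0$ be the measured state. By Gr\"onwall's inequality, the exact predictor amplifies $e_0$ by at most $e^{\mu r}$, but it requires solving the ODE anew at each instant. We use instead the chain
\[
\dot x_j(t)=\mathcal F(t+\tau_j,x_j(t),u(t-r+\tau_j))+\theta_j^{-1}[\,x_{j-1}(t)-x_j(t-h_j)\,].
\]
Its errors $e_j(t)=x_j(t-\tau_j)-x(t)$ satisfy
\begin{equation}\label{nerr}
\dot e_j(t)=f_j(t)+\theta_j^{-1}[\,e_{j-1}(t-h_j)-e_j(t-h_j)\,],\qquad
|f_j|\le\bar\mu|e_j|,\quad e_j^Tf_j\le\mu|e_j|^2 .
\end{equation}

\begin{theorem}\label{th5}
For all $r>0$, $\bar\mu>0$ and $\Gamma>1$ there is a graded chain with total delay $r$ such that, for every plant satisfying \eqref{lip}, every $e_0\in L^2(0,\infty)$ and zero initial errors in \eqref{nerr},
\[
\|e_M\|\le\Gamma e^{\mu r}\|e_0\| .
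\]
\end{theorem}
\begin{proof}
Take the chain of Theorem~\ref{th3} with total delay $1$ and append the stage $(0,\epsilon)$. By \eqref{appr} with $a=0$, the resulting block of $m$ stages satisfies $\sum_j\theta_j\le1+2\epsilon$ and $|\Theta(i\omega)|^2\le1/(1+\epsilon^2\omega^2)$. Scale the block by $\eta=r/k$ and repeat it $k$ times. It suffices to estimate one scaled block, with input $\|e_0\|=1$ and output $e_m$. Constants below do not depend on $\eta$.

Equation \eqref{nerr} gives
\[
e_j=e^{-\eta h_js}U_je_{j-1}+\eta\theta_jU_jf_j,\qquad U_j=(e^{-\eta h_js}+\eta\theta_js)^{-1}.
\]
These causal operators are bounded uniformly in $\eta$. For small $\eta$, the small-gain argument on finite intervals gives $\|e_j\|\lesssim1$. Their symbols are $1+O(\min(1,\eta|\omega|))$, and so are the symbols of their adjoints and of any fixed product. Let $X\le1$ be the norm of the signal obtained from $e_0$ by the Fourier multiplier $\min(1,\eta|\omega|)$. Then $\|e_j-e_0\|\lesssim X+\eta$.

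Write $e_m=V_0e_0+\eta\sum_j\theta_jV_jf_j$, where $V_0=\Theta(\eta s)$ and each $V_j$ is such a product. With $\beta=\epsilon^2/(1+\epsilon^2)$ we have $\|V_0e_0\|^2\le1-\beta X^2$. Moreover,
\[
\langle V_0e_0,V_jf_j\rangle=\langle e_j,f_j\rangle+O(X+\eta)\le\mu+O(X+\eta).
\]
It follows that
\[
\|e_m\|^2\le1+2\eta\mu(1+2\epsilon)-\beta X^2+O(\eta X+\eta^2)\le1+2\eta\mu(1+2\epsilon)+O(\eta^2).
\]
The $k$ blocks together have gain at most $\exp(\mu r+2\epsilon\bar\mu r+O(r\eta))$. Choose first $\epsilon$ small and then $k$ large.
\end{proof}

The factor $e^{\mu r}$ is optimal for $\mu>0$. Indeed, for $\mathcal F=\mu x$ the transfer function of a stable chain is $e^{-rs}$ times a bounded analytic function in $\Cp$, and it equals $1$ at $s=\mu$.

\subsection{Example}\label{ex}
We verify \eqref{H} for the kernel $c=\chi_{[0.3,0.6]}$ of \cite{KF}. For $n\ge1$,
\[
c_nb_n=\frac2{n\pi}(g_{n-1}-g_n),\qquad
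g_n=\frac{\cos(0.8\pi(2n+1))}{2\sin0.8\pi}-\frac{\cos(0.65\pi(2n+1))}{2\sin0.65\pi}.
\]
The sequence $g_n$ is periodic with mean zero. To two decimals, the modulus of the first fraction is one of $0.26$, $0.69$, $0.85$, and that of the second is one of $0.09$, $0.25$, $0.40$, $0.50$, $0.55$. So $g_n$ never vanishes. Let $\varphi(x)=[x(s+\pi^2x^2-q)]^{-1}$. For large $x$, uniformly in $s\in\Cb$, the modulus $|\varphi(x)|$ is comparable to $[x(|s|+x^2)]^{-1}$, and $|\varphi^{(k)}(x)|\lesssim x^{-k}|\varphi(x)|$ for $k=1,2$. Two summations by parts give
\[
\Delta_N(s)=\frac2\pi\big(g_N+O(1/N)\big)\varphi(N+1).
\]
Hence \eqref{H} holds with $p=3$.

If $c\in C^2[0,1]$ and $c'(1)\ne0$, then $c_nb_n=2(n\pi)^{-2}[c'(1)-(-1)^nc'(0)+o(1)]$. The numbers $n^{-2}(s-a_n)^{-1}$, $n>N$, lie in one quadrant. So the modulus of their sum and the sum of their moduli are both comparable to $[N(|s|+N^2)]^{-1}$. The alternating part is smaller by a factor $O(1/N)$. Again \eqref{H} holds with $p=3$.

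The data of \cite{KF}, namely reaction coefficient $3$ and decay rate $0.1$, correspond to $q=\sigma=3.1$. Theorem~\ref{th2} gives
\[
N_{\rm cl}(r)=e^{(31/30+o(1))r},\qquad N_{\rm eq}(r)=N_{\rm cl}(r)^{2+o(1)}.
\]
The gap widens with the number of unstable modes. For the same kernel and $q=50$ there are three of them, and the power $2$ becomes $2\sigma/q\approx4.03$. In both cases a graded chain stabilizes the plant with $N=N_{\rm cl}(r)$.

\section{Conclusion}
For the 1D heat equation, the disadvantage of equal sub-predictors observed in \cite{KF} comes from the chain itself. With a common output-injection gain, the infimum of their amplification is $e^{2\sigma r}$, against $e^{qr}$ for the classical predictor. Under \eqref{H}, and for admissible gains, this determines the exponential growth of the observer dimension. Graded chains with state injection remove the loss using point delays only, and $r^{\nu+o(1)}$ stages are necessary and sufficient to come within a fixed factor of $e^{qr}$. The effect of errors injected inside such chains and their extension to semilinear PDEs remain open.

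\end{document}
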